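Claude

*Autonomous unpublished manuscript*

*Research Article*

# Translations of $V$-Uniformly Prox-Regular Sets in Uniformly Convex and Uniformly Smooth Banach Spaces

We study how the $V$-uniformly prox-regular sets used in nonconvex equilibrium problems depend on the origin of a uniformly convex and uniformly smooth Banach space. If the space is not isomorphic to a Hilbert space, then a closed set with a bounded hole or pocket has only a meagre set of $V$-uniformly prox-regular translates. The whole class is translation invariant exactly when the norm is 2-uniformly convex and 2-uniformly smooth. The worst factor by which translations reduce the prox-regularity radius is at least the Banach–Mazur distance to a Hilbert space, and for every value of that distance some space gives equality.

## 1. Introduction

Throughout, $X$ is a real uniformly convex and uniformly smooth Banach space of dimension at least two, $\mathbb B$ is its closed unit ball, and $J:X\to X^*$ is the normalized duality mapping. Put
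$$V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2,\qquad V_z(w)=V(J(z),z+w).$$
For a closed set $C$, a bifunction $F$, and $\rho\ge0$, Bounkhel [1] considered the problem
$$\text{Find }\bar x\in C\text{ with }\quad F(\bar x,x)+\rho V(J(\bar x),x)\ge0\quad\forall x\in C.\tag{GEP1}$$
His problems (GEP2) and (GEP3) use, respectively, $V(J(x),\bar x)$ and the mean $W(\bar x,x)$ of the two expressions.

The following standard properties of $V$ will be used:

- (i) $V_z$ is convex, $V_z(w)\ge(\|z+w\|-\|z\|)^2$, $V_0(w)=\|w\|^2$, and $V_{\lambda z}(\lambda w)=\lambda^2V_z(w)$.
- (ii) $V_z(w)+V_{z+w}(-w)=2\langle J(z+w)-J(z),w\rangle$.
- (iii) $J$ is a homeomorphism and is uniformly continuous on bounded sets. Uniformly for $z$ in a bounded set, $V_z(w)=o(\|w\|)$ as $w\to0$, and $V_z(w)\to0$ forces $w\to0$.
- (iv) $V(x^*,z+w)-V(x^*,z)=V_z(w)-2\langle x^*-J(z),w\rangle$.
- (v) $V_z(w+sz)=(1+s)^2V_z(w/(1+s))+2s\langle J(z),w\rangle+s^2\|z\|^2$ for $s>-1$.

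The convergence theorem [1, Theorem 12] rests on the class of $V$-uniformly prox-regular sets, introduced in that paper. In Hilbert spaces this is the classical class of [2, 3]. There it is translation invariant, it is described by a ball rolling outside the set, and the distance function is prox-regular on a whole tube around the set. In Banach spaces, [1, Example 5(3)] gives the last property only over the set itself. We determine how much of the Hilbert theory can be recovered.

1. Unless $X$ is isomorphic to a Hilbert space, a generic translate of *any* closed set with a bounded hole or pocket fails to be $V$-uniformly prox-regular (Theorem 7). Renorming cannot remove this obstruction.
2. Translation invariance, either inclusion between this class and the rolling ball class, and the extension of [1, Example 5(3)] to tubes are all equivalent. They hold exactly when the norm is 2-uniformly convex and 2-uniformly smooth (Theorem 9).
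3. The worst loss of radius under translations is at least the Banach–Mazur distance from $X$ to a Hilbert space, and this bound is sharp at every value (Theorem 10).
4. In $\ell_p$ with $2<p<\infty$, translating a problem that satisfies the assumptions of [1, Theorem 12] can make (GEP1), (GEP2), and (GEP3) unsolvable for every $\rho$ (Example 11).

The rolling ball class in Banach spaces was studied by Bernard, Thibault, and Zlateva [4]. The closest earlier work known to us is that of Ivanov [5], who compared it with hypomonotonicity conditions whose error term depends only on $\|x-y\|$. Such conditions are automatically translation invariant. In $\mathbb R^n$, Laude, Ochs, and Cremers [6] related Bregman and Euclidean prox-regularity for kernels with a continuous positive definite Hessian. This corresponds to the easy direction of Theorem 9. Theorem 7 is in the spirit of Meshkov's theorem [7] that a space is isomorphic to a Hilbert space if both it and its dual carry $C^2$ bump functions. As is usual for such results, the proof ends with Kwapień's theorem.

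## 2. Main Results

Following [8], $x^*\in\partial^\pi f(x)$ means that, for some $\sigma>0$ and all small $w$,
$$\langle x^*,w\rangle\le f(x+w)-f(x)+\sigma V_x(w).$$
By (iii), such an $x^*$ is a Fréchet subgradient. The cone $N^\pi(C;x)$ is this subdifferential for the indicator function of $C$. We write $d_C$ for the distance to $C$.

**Definition 1** ([1, 4]). A nonempty closed set $C$ is *$V$-uniformly prox-regular* with radius $r>0$ if
$$2r\langle n,w\rangle\le V_x(w)\quad\text{whenever }x,\ x+w\in C,\ n\in N^\pi(C;x),\ \|n\|=1.\tag{1}$$
A function $f$ is *$V$-uniformly prox-regular over $S$* if, for some $r>0$,
$$\langle x^*,w\rangle\le f(x+w)-f(x)+\frac1{2r}V_x(w)\quad\text{whenever }x,\ x+w\in S,\ x^*\in\partial^\pi f(x).\tag{2}$$
The set $C$ is *metrically prox-regular* with radius $r$ if the following holds for $x\in C$ and $\|u\|=1$: whenever $d_C(x+tu)=t$ for some $t>0$, we have $d_C(x+ru)=r$.

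We shorten "$V$-uniformly prox-regular" to "$V$-prox-regular".

**Definition 2.** Let $G$ be an open half-space or $X$ itself. A *pocket* of $C$ in $G$ is a nonempty bounded connected component of $G\setminus C$. When $G=X$, it is called a *hole*. We put
$$A_r(C)=\{a\in X: C+a\text{ is }V\text{-prox-regular with radius }r\},\qquad A(C)=\bigcup_{r>0}A_r(C).$$

For example, $C_0=\{x:\|x\|\ge1\}$ has a hole. It is prox-regular with radius $1$ in both senses. Indeed, at a unit vector $x$ the only candidates are $n=-J(x)$ and $u=-x$, and (1) then reads $\|x+w\|\ge1$.

A norm is 2-uniformly convex if its modulus of convexity is at least $c\epsilon^2$ for some $c>0$. It is 2-uniformly smooth if its modulus of smoothness is at most $Lt^2$ for some $L$. These properties are dual to each other. We collect the known results that we need.

**Proposition 3.**

1. *$X$ is 2-uniformly convex if and only if $V_z(w)\ge c\|w\|^2$ for some $c>0$ and all $z,w$. It is 2-uniformly smooth if and only if $V_z(w)\le L\|w\|^2$ for some $L$ and all $z,w$; in that case $J$ is Lipschitz* [9].
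2. *A Banach space with an equivalent 2-uniformly convex norm and an equivalent 2-uniformly smooth norm is isomorphic to a Hilbert space* [10, 11].
3. *If $f$ is proper, l.s.c., and bounded below, then $f+V(x^*,\cdot)$ attains its infimum for a dense set of $x^*\in X^*$* (Stegall's principle; see [12]).
4. *Let $\Omega\subset X$ be nonempty and bounded, and put*
$$s_\Omega(\ell)=\sup_\Omega\ell,\qquad S(\ell,\eta)=\{x\in\Omega:\langle\ell,x\rangle>s_\Omega(\ell)-\eta\}.$$
*For a dense set of unit functionals $\ell$, the diameter of $S(\ell,\eta)$ tends to zero with $\eta$* [12].
5. *If $\xi$ is a Fréchet subgradient of $d_C$ at $x\notin C$, then $\|\xi\|=1$ and $x-d_C(x)J^{-1}(\xi)\in C$* [13].

A continuous function $f$ is *strongly convex* on a convex set $U$ if, for some $c>0$,
$$f(x+h)+f(x-h)-2f(x)\ge2c\|h\|^2\quad\text{whenever }x\pm h\in U.$$
For $f=\|\cdot\|^2$ this gives $V_x(h)\ge c\|h\|^2$ when $x,x+h\in U$. For $z\neq0$ put
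$$\hat z=z/\|z\|,\qquad H_z(k)=\lim_{t\to0}t^{-2}V_z(tk).$$
Statements about $H_z(k)$ refer only to pairs for which this limit exists and is finite. It does so at almost every point of each line with direction $k$.

**Lemma 4.**

1. *We have $H_z(k)\ge\langle J(\hat z),k\rangle^2$ and, for $\lambda,\mu\in\mathbb R$,*
$$V_z\big(tk+(\lambda t+\mu t^2)\hat z\big)=\big(H_z(k)+2\lambda\langle J(\hat z),k\rangle+\lambda^2\big)t^2+o(t^2).\tag{3}$$
2. *Let $U$ be open and convex, and let $c>0$. If $H_z(k)\ge c\|k\|^2$ for all nonzero $z\in U$ and all $k$ in a subspace $Y$, then $\|\cdot\|^2$ is strongly convex on each set $U\cap(x+Y)$. If the inequality holds for all nonzero $z\in U$ and $k\in\ker J(z)$, then $\|\cdot\|^2$ is strongly convex on $U$.*
3. *If a Lipschitz function is strongly convex on a ball of a closed affine hyperplane in a Banach space $E$, then $E$ has an equivalent 2-uniformly convex norm.*

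*Proof.* Part 1 follows from (i) and (v).

The distributional second derivative of a convex function on a line dominates its almost everywhere second derivative. This gives the first assertion of Part 2. For the second, take any $k$ and put $\alpha=\langle J(\hat z),k\rangle$. By (3),
$$H_z(k)=\alpha^2+H_z(k-\alpha\hat z)\ge\tfrac12\min\{1,c\}\|k\|^2,$$
so the first assertion applies with $Y=X$.

For Part 3, let $f$ be strongly convex with constant $c$ on the ball of center $z$ and radius $\epsilon$ in the hyperplane $z+Y$. On the $\epsilon$-ball of $Y$, the function $g(k)=f(z+k)+f(z-k)-2f(z)$ is even, Lipschitz, strongly convex, and at least $2c\|k\|^2$. Hence $\{g\le c\epsilon^2/2\}$ is a symmetric convex neighborhood of zero inside the $\epsilon/2$-ball. With any two points $k,k'$, it contains the ball of radius $c'\|k-k'\|^2$ about their midpoint, for a fixed $c'>0$. It is therefore the unit ball of an equivalent 2-uniformly convex norm on $Y$. Finally, $E$ is isomorphic to $Y\oplus_2\mathbb R$. $\square$

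The cone $N^\pi$ changes under translation, and at a given boundary point it may be trivial. The next lemma extracts information from (1) in spite of this.

**Lemma 5.** *Let $\Omega$ be a pocket of $C$ in $G$, let $r,\eta>0$, and let $\Psi$ be a convex $C^1$ function on $X$ that is bounded on $\Omega$. Suppose that $x_j\in\Omega$ satisfy*
$$\Psi(x_j)\to\sup_\Omega\Psi,\qquad\Psi'(x_j)\to\ell\ne0,\qquad x_j+2\eta\mathbb B\subset G.$$
*Let $\{a_j\}$ be a bounded sequence in the closure of $A_r(C)$. If $\|w\|\le\eta$ and*
$$\limsup_jV_{x_j+a_j}(w)<-2r\langle\ell,w\rangle/\|\ell\|,\tag{4}$$
*then $d_\Omega(x_j+w)\to0$.*

*Proof.* Put $n=-\ell/\|\ell\|$. By convexity of $\Psi$, along any subsequence,
$$\{w_j\}\text{ bounded and }x_j+w_j\in\Omega\quad\Longrightarrow\quad\liminf_j\langle n,w_j\rangle\ge0.\tag{5}$$
In particular $d_C(x_j)\to0$, since otherwise $\Omega$ would contain balls of a fixed radius about infinitely many $x_j$.

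Choose $b_j\in A_r(C)$ with $b_j-a_j\to0$. By Proposition 3(3), there are $v_j\in\Omega$ with $v_j-x_j\to0$ such that $V(J(v_j+b_j),\cdot)$ attains its minimum over $C+b_j$, say at $y_j+b_j$. The minimum is positive and tends to zero. Hence $y_j-x_j\to0$ by (iii). Write
$$J(v_j+b_j)-J(y_j+b_j)=r_jn_j,\qquad r_j>0,\quad\|n_j\|=1,$$
and consider the convex sets
$$E_j(t)=\{y_j+k:V_{y_j+b_j}(k)<2t\langle n_j,k\rangle\},$$
which increase with $t>0$.

By (iv), $E_j(r_j)$ contains $v_j$ and misses $C$. Thus $n_j\in N^\pi(C+b_j;y_j+b_j)$, and (1) shows that $E_j(r)$ also misses $C$. So $E_j(\max\{r,r_j\})\cap G$ is a convex subset of $G\setminus C$ containing $v_j$. Consequently
$$E_j(r)\cap G\subset\Omega.\tag{6}$$

We claim that $n_j\to n$. Otherwise, uniform convexity of $X^*$ gives $\epsilon>0$ and a subsequence with $\|n_j+n\|\le2-\epsilon$. The vectors $k_j=J^{-1}(n_j)-J^{-1}(n)$ then satisfy
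$$\langle n_j,k_j\rangle\ge\epsilon,\qquad\langle n,k_j\rangle\le-\epsilon.$$
By (iii), there is a fixed small $t>0$ such that $y_j+tk_j\in E_j(r)\cap G$ for large $j$. In view of (6), this contradicts (5).

Now (4) and (iii) give $y_j+w\in E_j(r)\cap G\subset\Omega$ for large $j$. $\square$

**Lemma 6.** *Suppose that $\|\cdot\|^2$ is strongly convex on some ball. Let $g:X\to\mathbb R$ have a Lipschitz derivative, with $\{g\le0\}$ bounded and $\|g'\|\ge1$ on $\{g=0\}$. Then $A(\{g\ge0\})$ has nonempty interior.*

*Proof.* Let $C=\{g\ge0\}$. A unit normal to $C+a$ at $x+a$ can exist only if $g(x)=0$, and it must be $n=-g'(x)/\|g'(x)\|$. Taylor's formula gives a constant $L$ such that
$$\langle n,w\rangle\le\min\{L\|w\|^2,\|w\|\}\quad\text{whenever }x+w\in C.$$
By homogeneity, $\|\cdot\|^2$ is strongly convex, with one constant $c$, on some arbitrarily large balls. For all $a$ in a suitable nonempty open set, one of these balls contains $\{g=0\}+a+\mathbb B$. Convexity of $V_{x+a}$ then yields $V_{x+a}(w)\ge c\min\{\|w\|^2,\|w\|\}$ for all $w$, and (1) follows. $\square$

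Our first main theorem concerns the translates of a single set.

**Theorem 7.**

1. *If $X$ is not isomorphic to a Hilbert space, then $A(C)$ is meagre for every closed set $C$ with a pocket.*
2. *There is a closed set $C$ with a hole and with $A(C)$ nonmeagre if and only if $X$ is isomorphic to a Hilbert space and $\|\cdot\|^2$ is strongly convex on some ball.*

*Proof.* Let $\Omega$ be a pocket of $C$ in $G$, and suppose that $A(C)=\bigcup_N A_{1/N}(C)$ is nonmeagre. After translating $C$, we may assume that the closure of $A_r(C)$ contains $\delta\mathbb B$ for some $r,\delta>0$. Put $R=\sup_\Omega\|x\|$.

If $G=\{\ell_0>\alpha\}$ with $\|\ell_0\|=1$, then $s_\Omega(\ell_0)>\alpha$. Hence there is $\eta>0$ such that
$$S(\ell,\eta)+2\eta\mathbb B\subset G\tag{7}$$
for all $\ell$ near $\ell_0$. If $G=X$, then (7) holds for every $\ell$, and we let $\ell_0$ be any unit functional. Decreasing $\eta$ preserves (7).

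*Step 1: $X$ has an equivalent 2-uniformly smooth norm.* Let $x\in\Omega$, $0<\|w\|\le\delta$, and $N=\lfloor\delta/\|w\|\rfloor$. By (ii),
$$\sum_{i=0}^{N-1}V_{x+iw}(w)\le2\langle J(x+Nw)-J(x),w\rangle\le2(2R+\delta)\|w\|.$$
Since $N\ge\delta/(2\|w\|)$, setting $L=4(2R+\delta)/\delta$ gives
$$V_{x+a}(w)\le L\|w\|^2\quad\text{for some }a\in\delta\mathbb B.\tag{8}$$

Fix $K>\max\{2L/r,1/\delta,1/\eta\}$. Let $\ell$ be a unit functional satisfying (7), let $\|\xi\|\le1$, and suppose that $D=\operatorname{dist}(\xi,\mathbb R\ell)>0$. Choose a unit vector $h\in\ker\ell$ with $\langle\xi,h\rangle=D$, and put
$$t=\frac D{4K},\qquad w=th-Kt^2J^{-1}(\ell).$$
Then $\|w\|\le2t\le\min\{\delta,\eta\}$ and $L\|w\|^2<-2r\langle\ell,w\rangle$.

Take a maximizing sequence $x_j$ for $\ell$ on $\Omega$, and choose $a_j$ by (8). Lemma 5 with $\Psi=\ell$ gives $d_\Omega(x_j+w)\to0$. Evaluating $\ell+\xi$ at $x_j+w$ and $\ell-\xi$ at $x_j$, we obtain
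$$s_\Omega(\ell+\xi)+s_\Omega(\ell-\xi)-2s_\Omega(\ell)\ge\langle\ell+\xi,w\rangle\ge tD-2Kt^2=\frac{\operatorname{dist}(\xi,\mathbb R\ell)^2}{8K}.\tag{9}$$
The resulting bound also holds when $D=0$.

Let $Y=\{\xi\in X^*:\langle\xi,J^{-1}(\ell_0)\rangle=0\}$. For $\xi\in Y$ and $\ell\in\ell_0+Y$ we have $\|\xi-\lambda\ell\|\ge|\lambda|$ for all real $\lambda$, and therefore
$$\operatorname{dist}(\xi,\mathbb R\ell)\ge\|\xi\|/(1+\|\ell\|).\tag{10}$$
By (9) and homogeneity, the Lipschitz function $s_\Omega$ is strongly convex near $\ell_0$ in $\ell_0+Y$. Lemma 4(3), applied to $X^*$, and duality finish this step.

*Step 2: a curvature estimate.* Let $0<\theta\le1$, let $\ell$ be a unit functional satisfying (7), and let $z\ne0$ satisfy
$$S(\ell,\eta)\subset z+\delta\mathbb B,\qquad|\langle\ell,\hat z\rangle|\ge\theta.\tag{11}$$
We show that
$$H_z(k)\ge c\|k\|^2\quad\forall k\in\ker\ell,\tag{12}$$
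where $c>0$ depends only on $r,R,\eta,\theta$.

Assume $\|k\|=1$. Since $\|k-\lambda\hat z\|\ge\max\{\theta|\lambda|,1-|\lambda|\}$, the distance $D$ from $k$ to $\mathbb Rz$ is at least $\theta/2$. Choose a unit functional $\xi$ with $\langle\xi,z\rangle=0$ and $\langle\xi,k\rangle=D$. Put
$$\kappa=\min\Big\{\frac\eta{2R^2},\frac1{2R},\frac{r\theta^2}{16R^2}\Big\},\qquad\Psi(x)=\langle\ell,x\rangle+\kappa\langle\xi,x\rangle^2.$$
A maximizing sequence $x_j$ for $\Psi$ on $\Omega$ eventually lies in $S(\ell,\eta)$. Along a subsequence,
$$\Psi'(x_j)\to\ell'=\ell+2\kappa\zeta\xi,\qquad|\zeta|\le R.$$
Here $\|\ell'\|\le2$ and $\langle\ell',z\rangle=\langle\ell,z\rangle\neq0$.

Apply Lemma 5 with $a_j=z-x_j$. Its conclusion implies $\limsup_j(\Psi(x_j+w)-\Psi(x_j))\le0$. Thus, for $\|w\|\le\eta$,
$$V_z(w)<-r\langle\ell',w\rangle\quad\Longrightarrow\quad\kappa\langle\xi,w\rangle^2\le-\langle\ell',w\rangle.\tag{13}$$

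Choose $\lambda$ with $k+\lambda\hat z\in\ker\ell'$. Then $|\lambda|\le2\kappa RD/\theta$. Given $\nu>2(H_z(k)+\lambda^2)/r$, choose $\mu$ so that $w=tk+(\lambda t+\mu t^2)\hat z$ satisfies $-\langle\ell',w\rangle=\nu t^2$. Lemma 4(1) gives
$$V_z(w)\le2(H_z(k)+\lambda^2)t^2+o(t^2).$$
So (13) applies for small $t\neq0$ and yields $\kappa D^2\le\nu$. Therefore
$$r\kappa D^2\le2H_z(k)+\frac{8\kappa^2R^2D^2}{\theta^2}\le2H_z(k)+\frac12r\kappa D^2.$$
This proves (12) with $c=r\kappa\theta^2/16$.

*Step 3: proof of Part 1.* By Proposition 3(4), we can choose a unit functional $\ell$ near $\ell_0$ and decrease $\eta$ so that $S(\ell,\eta)$ has diameter at most $\delta/2$. The first condition in (11) then holds for all $z$ in a ball of radius $\delta/2$. The second holds, with a fixed $\theta$, on a smaller ball inside it. By (12) and Lemma 4(2)–(3), $X$ has an equivalent 2-uniformly convex norm. Step 1 and Proposition 3(2) show that $X$ is isomorphic to a Hilbert space.

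*Step 4: proof of Part 2.* Let $G=X$. By uniform convexity, choose $0<\eta<R$ so that every set
$$\{x\in R\mathbb B:\langle\ell,x\rangle>R-2\eta\},\qquad\|\ell\|=1,$$
has diameter at most $\delta$. Let $z$ belong to the nonempty open set $\{z\in\Omega:\|z\|>R-\eta\}$, and take $\ell=J(\hat z)$. The displayed set contains both $z$ and $S(\ell,\eta)$, so (11) holds with $\theta=1$. By (12) and Lemma 4(2), $\|\cdot\|^2$ is strongly convex on a ball.

Conversely, let $|\cdot|$ be an equivalent Hilbert norm, and apply Lemma 6 to a large multiple of $|\cdot|^2-1$. $\square$

For the second main theorem we need some compact test sets. Put
$$m(x,h)=\min\{V_x(h),V_{x+h}(-h)\}.$$
At an isolated point every functional is a normal. Hence, for two isolated points $x$ and $x+h$, the inequalities (1) between them amount to
$$2r\|h\|\le m(x,h).\tag{14}$$

**Lemma 8.**

1. *Fix $h\in X$, and suppose that $m(y,th)\le Kt^2$ for all $y\in X$ and $t\in\mathbb R$. Then each function $\varphi(t)=\|x+th\|^2$ has an $8K$-Lipschitz derivative. In particular $V_x(h)\le4K$.*
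2. *Let $\|h\|=\|u\|=1$, $R\ge1$, and $0<t_0\le1/8$. The arc $\gamma(t)=(R+t)h+t^2u$, $|t|\le t_0$, satisfies $V(J(\gamma(t)),\gamma(s))\ge(s-t)^2/4$ and is $V$-prox-regular with radius $1/8$.*
3. *If $\|y\|\ge3\max\{1,\|x\|\}$, then $m(x,y-x)\ge\|y-x\|$.*

*Proof.* Monotonicity of $\varphi'$ gives
$$\epsilon\big(\varphi'(t+\epsilon)-\varphi'(t-\epsilon)\big)\le m\big(x+(t-2\epsilon)h,4\epsilon h\big)\le16K\epsilon^2,$$
which proves Part 1.

For Part 2, the unit functional norming $\gamma(t)$ takes a value at least $1-2t^2/(R+t)$ at $h$. Thus the derivative of $\|\gamma(t)\|$ is at least $1-2t^2/(R+t)-2|t|\ge1/2$, and (i) gives the bound on $V$. A unit normal $n$ at $\gamma(t)$ satisfies $(s-t)\langle n,\gamma'(t)\rangle\le0$ for $|s|\le t_0$. Hence $\langle n,\gamma(s)-\gamma(t)\rangle\le(s-t)^2$, and (1) follows.

In Part 3, (i) gives $m(x,y-x)\ge\frac49\|y\|^2\ge\frac43\|y\|\ge\|y-x\|$. $\square$

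**Theorem 9.** *The following assertions are equivalent:*

- (a) *every translate of a $V$-prox-regular set is $V$-prox-regular;*
- (b) *every $V$-prox-regular set is metrically prox-regular;*
- (c) *every metrically prox-regular set is $V$-prox-regular;*
- (d) *for every $V$-prox-regular set $C$ there is $\epsilon>0$ such that $d_C$ is $V$-prox-regular over $\{d_C\le\epsilon\}$;*
- (e) *the norm of $X$ is 2-uniformly convex and 2-uniformly smooth.*

*In (a)–(d), the new constants may depend on the set and on the translation.*

*Proof.* **(e) implies (a), (b), and (c).** We have $c\|w\|^2\le V_z(w)\le L\|w\|^2$ for all $z,w$. Moreover, for $x\in C$, $\|u\|=1$, and $t>0$,
$$d_C(x+tu)=t\iff2t\langle J(u),w\rangle\le V_{-tu}(w)\quad\forall w\in C-x.$$
So $J(u)\in N^\pi(C;x)$ exactly when $d_C(x+tu)=t$ for some $t>0$. Both conditions say that $\langle J(u),w\rangle\le K\|w\|^2$ on $C-x$ for some $K$. Each kind of prox-regularity says that one $K$ serves for all such $x$ and $u$, and this condition is translation invariant.

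**(e) implies (d).** By the preceding paragraph, $C$ is metrically prox-regular with some radius $r$. Let $d=d_C(x)\le r/2$ and $\xi\in\partial^\pi d_C(x)$. If $d>0$, Proposition 3(5) applies. If $d=0$, then $\xi\in N^\pi(C;x)$ and $\|\xi\|\le1$, and the case $\xi=0$ is trivial. In the remaining cases $u=J^{-1}(\xi/\|\xi\|)$ satisfies $d_C(x+(r-d)u)=r$. Hence
$$d_C(x+w)\ge r-\|w-(r-d)u\|\ge d+\langle J(u),w\rangle-\frac Lr\|w\|^2.$$
This gives (2), after multiplication by $\|\xi\|$ when $d=0$.

**(d) implies (b).** Let $0<d_C(z)<\epsilon$. By Proposition 3(3), choose $x_j^*\to J(z)$ so that $j^{-1}d_C+V(x_j^*,\cdot)$ has a minimizer $x_j$. Then $x_j\to z$ by (iii), and $2j(x_j^*-J(x_j))\in\partial^\pi d_C(x_j)$ by (iv). These subgradients have norm at most one, and any weak cluster point satisfies the inequality in (2) at $z$. Thus $d_C$ has a Fréchet subgradient at $z$, necessarily of norm one.

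Now suppose that $x\in C$, $\|u\|=1$, and $d_C(z)=t$, where $z=x+tu$ and $0<t<r:=\epsilon/2$. For $0<\theta<1$, Ekeland's principle on the ball $z+(r-t)\mathbb B$ gives a point $y_\theta$ that maximizes $d_C-\theta\|\cdot-y_\theta\|$ on this ball and satisfies
$$d_C(y_\theta)\ge t+\theta\|y_\theta-z\|.$$
Since $d_C$ has a Fréchet subgradient of norm one at $y_\theta$, this point is not interior to the ball. So $\|y_\theta-z\|=r-t$ and $\|y_\theta-x\|\ge d_C(y_\theta)\to r$ as $\theta\to1$. Uniform convexity gives $y_\theta\to x+ru$, whence $d_C(x+ru)=r$. For $t\ge r$ this equality is immediate.

**(b) implies (e).** Suppose that $X$ is not 2-uniformly smooth. By Lemma 8(1), $m(x,h)/\|h\|^2$ is unbounded. After rescaling, there are $x_j$ and $h_j\neq0$ with $m(x_j,h_j)=\|h_j\|\to0$. Property (iii) forces $\|x_j\|\to\infty$. Pass to a subsequence whose norms grow fast enough for Lemma 8(3) to apply. By (14), the set $\bigcup_j\{x_j,x_j+h_j\}$ is $V$-prox-regular with radius $1/2$. It is not metrically prox-regular, because it has pairs of arbitrarily close isolated points.

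Suppose next that $X$ is not 2-uniformly convex. Lemma 4(2) gives
$$\|u_j\|=\|h_j\|=1,\qquad\langle J(u_j),h_j\rangle=0,\qquad H_{u_j}(h_j)\to0.\tag{15}$$
Let $C$ be the union of the arcs $\gamma_j(t)=(10^j+t)h_j+t^2u_j$, $|t|\le1/8$, $j\ge1$. It is $V$-prox-regular by Lemma 8(2)–(3), so it is metrically prox-regular with some radius $r$.

Fix $j$. For small $\epsilon>0$, the point $\gamma_j(0)+\epsilon u_j$ has a nearest point $\gamma_j(t_\epsilon)$ in $C$. We have $t_\epsilon=O(\epsilon)$ and
$$\|(\epsilon-t_\epsilon^2)u_j-t_\epsilon h_j\|\le\epsilon.$$
Every cluster value $\lambda$ of $t_\epsilon/\epsilon$ satisfies $\|u_j-\lambda h_j\|\le1$, so $\lambda=0$ by strict convexity. The corresponding normal directions therefore tend to $u_j$, and $d_C(\gamma_j(0)+ru_j)=r$. It follows that
$$r^2\le\|(r-t^2)u_j-th_j\|^2=r^2+(H_{u_j}(h_j)-2r)t^2+o(t^2).$$
Thus $H_{u_j}(h_j)\ge2r$ for all $j$, contrary to (15).

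**Each of (a) and (c) implies 2-uniform smoothness.** In either case $A(C_0)=X$. The hole is a unit ball, so $s_\Omega$ is the dual norm plus a linear function, and (9) holds for every unit $\ell$. By (9) and (10),
$$\|\ell+\xi\|+\|\ell-\xi\|-2\ge\frac{\|\xi\|^2}{32K}\quad\text{if }\langle\xi,J^{-1}(\ell)\rangle=0,\ \|\xi\|\le1.$$
Lemma 4(2), applied in $X^*$, shows that $X^*$ is 2-uniformly convex.

**(c) implies 2-uniform convexity.** Otherwise there are $x_j$ and unit vectors $h_j$ with $V_{x_j}(h_j)\to0$. By (iii), $\|x_j\|\to\infty$. Along a subsequence, distinct points of $\bigcup_j\{x_j,x_j+h_j\}$ are at distance at least one. This set is metrically prox-regular with radius $1/2$, but it violates (14) for every $r>0$.

**(a) implies 2-uniform convexity.** By Theorem 7(2), $X$ has an equivalent Hilbert norm $|\cdot|$, and Lemma 6 is available. Suppose that (15) holds. After passing to a subsequence, every point of $Z=\{u_j:j\ge1\}$ is isolated in $Z$; the set $Z$ may be a singleton.

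Let $\phi\ge0$ have a Lipschitz derivative, equal $|w|^2$ near zero, and vanish for $|w|\ge1$. Choose $\delta_z>0$, $z\in Z$, so that the balls $\{|x-z|\le2\delta_z\}$ are disjoint and $\sum_z\delta_z$ is small. Put
$$g(x)=\|x\|^2-1+\sum_{z\in Z}\delta_z^2\,\phi\Big(\frac{x-z}{\delta_z}\Big).$$
The series and its derivative converge uniformly and are uniformly small, so $\|g'\|\ge1$ on $\{g=0\}$. Since the supports are disjoint and $J$ is Lipschitz, $g'$ is Lipschitz. By Lemma 6 and (a), the set $\{g\ge0\}$ is $V$-prox-regular with some radius $r$.

Fix $z=u_j$ and $h=h_j$. For large $i$, the points $(1-1/i)z$ lie in one hole $\Omega\subset\mathbb B$, and they form a maximizing sequence for $\Psi=J(z)$ on $\Omega$. Let $2r\nu>H_z(h)$ and $w=th-\nu t^2z$. By (3), Lemma 5 applies with $a_i=0$ for small $t\neq0$. Thus $z+w\in\overline\Omega$, and
$$0\ge g(z+w)\ge-2\nu t^2+|w|^2.$$
Hence $|h|^2\le2\nu$. This proves $H_{u_j}(h_j)\ge r|h_j|^2$ for all $j$, contrary to (15). $\square$

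We now measure the loss in (a). Let $\tau(X)\in[1,\infty]$ be the infimum of the numbers $K$ such that every translate of every $V$-prox-regular set with radius $r$ is $V$-prox-regular with radius $r/K$. Let $d_{BM}(X)\in[1,\infty]$ be the infimum of $\|T\|\|T^{-1}\|$ over all isomorphisms $T$ of $X$ onto a Hilbert space.

**Theorem 10.** *We have*
$$\tau(X)=\sup_{x,z\in X,\ h\ne0}\frac{V_x(h)}{V_z(h)}\ \ge\ d_{BM}(X).\tag{16}$$
*The value of $\tau(X)$ is unchanged if only compact sets are considered. For every real $\beta\ge1$ there is a separable uniformly convex and uniformly smooth space with $\tau(X)=d_{BM}(X)=\beta$.*

*Proof.* If the supremum is a finite number $K$, then the cones $N^\pi$ commute with translations, and (1) gives $\tau(X)\le K$.

Conversely, suppose that $K$ works for all two-point sets. By (14), $m(y,th)\le Km(z,th)$ for all $y,z,h,t$. Fix $h$, and take $z$ such that $H_z(h)$ exists. Then $V_z(th)/t^2$ is bounded in $t$, so Lemma 8(1) applies. Consequently
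$$V_x(h)=2\int_0^1(1-s)H_{x+sh}(h)\,ds\quad\forall x\in X.\tag{17}$$
On each line with direction $h$, we have $m(y,th)/t^2\to H_y(h)$ at almost every point $y$. Hence, for all $x,z$, the inequality $H_{x+sh}(h)\le KH_{z+sh}(h)$ holds for almost every $s$. By (17), $V_x(h)\le KV_z(h)$. This proves the equality in (16) and the assertion about compact sets.

Let $\tau=\tau(X)<\infty$. Comparison with $V_0$ gives
$$\tau^{-1}\|h\|^2\le V_z(h)\le\tau\|h\|^2.\tag{18}$$
In each finite-dimensional subspace $E\neq\{0\}$, Alexandrov's theorem provides $z$ such that $H_z$ is a quadratic form on $E$. By (18), the Hilbert norm $H_z^{1/2}$ shows that $d_{BM}(E)\le\tau$. Since $d_{BM}(X)=\sup_Ed_{BM}(E)$ [14], the inequality in (16) follows.

It remains to construct the extremal spaces. For $\beta=1$ take $\ell_2$, so let $\beta>1$. We shrink the Euclidean norm along one orthonormal basis and stretch it along another. The uncertainty principle of Donoho and Stark [15] keeps the two changes from acting in the same direction.

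Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $\epsilon>0$ be small and put $\delta=e^{-1/\epsilon}$. Let $N$ be a power of two with $\delta^{-2}N^{-1/2}\le\epsilon$. In Euclidean space $(\mathbb R^N,|\cdot|)$, let $v_1,\dots,v_N$ be the standard basis and $v_{N+1},\dots,v_{2N}$ the Walsh–Hadamard orthonormal basis. Inner products between the two bases are $\pm N^{-1/2}$.

Put $x_i=\langle x,v_i\rangle$. Let $\lambda_i=1/\beta$ for $i\le N$ and $\lambda_i=\beta$ for $i>N$, and define
$$f(x)=|x|^2+\sum_{i=1}^{2N}(\lambda_i-1)x_i^2\chi_i(x),\qquad\chi_i(x)=\chi\Big(\epsilon\log\frac{|x_i|}{|x|}\Big),$$
with $\chi_i(x)=0$ if $x_i=0$. The function $f$ is even, homogeneous of degree two, and smooth away from zero.

At $|x|=1$, the first and second derivatives of $\log(|x_i|/|x|)$ in direction $h$ are bounded in absolute value by $|h_i/x_i|+|h|$ and $h_i^2/x_i^2+|h|^2$, respectively. Hence the second derivative of $x_i^2\chi_i(x)$ equals
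$$2\chi_i(x)h_i^2+O(\epsilon)(h_i^2+x_i^2|h|^2).$$
Since $\sum_ih_i^2=2|h|^2$ and $\sum_ix_i^2=2$, we obtain, for all $x\neq0$,
$$Q_x(h):=\tfrac12f''(x)(h,h)=|h|^2+\sum_i(\lambda_i-1)\chi_i(x)h_i^2+O(\epsilon)|h|^2.\tag{19}$$
The implied constants depend only on $\beta$ and $\chi$. In particular $Q_x(h)\ge|h|^2/(2\beta)$ for small $\epsilon$, so $\sqrt f$ is a norm. Call the resulting space $E$.

In each basis, at most $\delta^{-2}$ of the numbers $\chi_i(x)$ are nonzero. Given $x,z\neq0$, let $P$ be the orthogonal projection onto the span of the $v_i$ with $i>N$ and $\chi_i(x)\ne0$. Let $P'$ project onto the span of the $v_i$ with $i\le N$ and $\chi_i(z)\ne0$. The Hilbert–Schmidt norm of $PP'$ is at most $\delta^{-2}N^{-1/2}\le\epsilon$. Thus $\|P+P'\|\le1+\|PP'\|\le1+\epsilon$, and (19) yields
$$\beta Q_z(h)-Q_x(h)\ge(\beta-1)\big(|h|^2-|Ph|^2-|P'h|^2\big)-O(\epsilon)|h|^2\ge-O(\epsilon)|h|^2.$$
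Hence $Q_x\le(\beta+O(\epsilon))Q_z$. Integration as in (17) gives $\tau(E)\le\beta+O(\epsilon)$.

On the other hand, $N^{-1/2}\le\delta$, so $f(v_i)=\lambda_i$. If $q$ is a positive definite quadratic form with $q\le f\le D^2q$, then computing its trace in the two bases gives
$$N\beta\le D^2\operatorname{tr}q\le D^2N/\beta.$$
Thus $d_{BM}(E)\ge\beta$.

Finally, apply this construction to numbers $1<\beta_j<\beta$ tending to $\beta$. We obtain spaces $E_j$ with $d_{BM}(E_j)\ge\beta_j$ and $\tau(E_j)\le\beta$. Let $X$ be their $\ell_2$-sum. The functional $V$ of $X$ is the sum of those of the $E_j$, so the supremum in (16) is at most $\beta$. Then (18) holds with $\beta$ in place of $\tau$, and $X$ is uniformly convex and uniformly smooth. We conclude that $\beta\le d_{BM}(X)\le\tau(X)\le\beta$. $\square$

The dependence on the origin also affects the solvability of the equilibrium problems.

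**Example 11.** Let $X=\ell_p$ with $2<p<\infty$, and let $\Lambda\ge8$. For $a\in X$ put
$$C_a=\{a+t^2e_1+te_2:|t|\le1/\Lambda\},\qquad F_a(x,y)=\big\langle-e_1^*+\Lambda\langle e_2^*,x-a\rangle e_2^*,\ y-x\big\rangle.$$
These data are translates of one another. If $x,y\in C_a$ have parameters $t,s$, then
$$F_a(x,y)=(\Lambda-2)t(s-t)-(s-t)^2.\tag{20}$$

First take $a=e_2$. By Lemma 8(2), the compact set $C_a$ is $V$-prox-regular with radius $1/8$, and $a$ solves (GEP1) for every $\rho\ge4$. The bifunction is continuous, and for $x\in C_a$ the function $F_a(x,\cdot)$ is affine and 2-Lipschitz. With $L$ as in Proposition 3(1),
$$F_a(x,y)+F_a(y,x)=-\Lambda(s-t)^2\le-\frac\Lambda{4L}W(x,y).$$
Given the parameter $M>0$ of the scheme in [1], choose $\rho=8(M+3)$ and $\Lambda\ge12L\rho$. Then assumptions (1)–(8) of [1, Theorem 12] hold with constant step sizes.

Now take $a=e_1$ and any $\rho\ge0$. By (20) and (iii), a solution of any of the three problems must have $t=0$. For $y=(1+s^2)e_1+se_2$, however,
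$$F_a(e_1,y)=-s^2,\qquad W(e_1,y)=\langle J(y)-J(e_1),y-e_1\rangle=O(s^4+|s|^p)=o(s^2).$$
Both $V(J(e_1),y)$ and $V(J(y),e_1)$ are at most $2W(e_1,y)$. Hence none of (GEP1), (GEP2), and (GEP3) has a solution.

**Remark 12.** Let $1<p<\infty$ and $p\ne2$. Assertions (a)–(d) fail in every $L^p$ space of dimension at least two. In infinite dimensions they also fail for every equivalent uniformly convex and uniformly smooth norm. Our counterexamples to (b), and hence to (d), are ball compact, as required in [1, Theorem 12]. The proofs that (a) and (c) imply (e) use sets with holes, and we do not claim these two implications for ball compact sets alone.
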